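# The Limits of Instance-Optimality for Private KL Distribution Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye, Feldman and Talwar gave a private estimator of a distribution $p$ over $d$ symbols whose KL error is within a constant factor of the minimax error over an additive neighborhood of $p$. We determine how far such a guarantee can be strengthened by changing the neighborhoods. We consider all *regular* neighborhoods: those that ignore the names of symbols and do not reveal probabilities below the noise level. Our main result is a lower bound at every single distribution, for $(\varepsilon,\delta)$-privacy with any $\delta\le\varepsilon\le1$. It gives an explicit benchmark that no attainable regular guarantee can beat. One estimator matches this benchmark using $1+\eta$ times as many samples, for any $\eta>0$. It is therefore instance-optimal for every regular choice of neighborhoods for which any estimator is. Some extra samples are necessary for this. The earlier guarantee is loose by a factor of up to $\Theta(\ln^3d/(1+\varepsilon\ln d))$. On power laws over large alphabets, our bounds agree in the leading constant.

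## 1 Introduction

Over a large alphabet, much of the KL error of a distribution estimate comes from symbols that the estimator cannot tell apart from absent ones. Privacy enlarges this set, since even a symbol that occurs several times must be treated almost as if it had not occurred.

**Definition 1 (Differential Privacy (DP) [DMNS06]).** An algorithm $\mathcal A$ on histograms is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(x)\in T]\le e^\varepsilon\Pr[\mathcal A(x')\in T]+\delta$ for every event $T$ whenever $\|x-x'\|_1=1$.

**Problem Setting.** As in Ye, Feldman and Talwar [YFT25], an estimator sees independent counts $x_i\sim\mathrm{Poi}(np_i)$, $i\in[d]$, and outputs a distribution. Its error is $R_n(\mathcal A,p)=\mathbb E\,\mathrm{KL}(p,\mathcal A(x))$. Throughout, $d\ge2$, $0\le\delta\le\varepsilon\le1$, $n\varepsilon\ge2$, and all estimators are $(\varepsilon,\delta)$-DP. The case $\varepsilon=\delta=1$ is the non-private problem.

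**Instance-optimality.** A neighborhood map $N$ defines the benchmark
$$\mathrm{lower}(p,n,N)=\inf_{\mathcal A}\sup_{q\in N(p)}R_n(\mathcal A,q).$$
An estimator is *$K$-instance-optimal* for $N$ if its error at every $p$ is at most $K\cdot\mathrm{lower}(p,n,N)$ [FMST24]. Smaller benchmarks give stronger guarantees, until no estimator can meet them. Permutation, two-point and multiplicative neighborhoods are each too small in this sense [YFT25]. That paper attains instance-optimality for additive neighborhoods with privacy radius $O(\ln d/(n\varepsilon))$, and proves this radius necessary.

**Limitations of the Known Necessity Result.** The necessity proof concerns one shape of neighborhood, worst-case instances, the sample size $n=\ln d/(16\varepsilon)$, and $\delta\le\varepsilon/(d^{1/4}\ln d)$. Other neighborhoods could give much smaller benchmarks on other instances. They could also require different estimators, leaving no strongest guarantee.

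**Our Main Contributions.**

- We prove an explicit lower bound at every $p$ for every estimator that treats labels symmetrically, even one designed for $p$ (Theorem 4).
- We match it with one estimator (Theorem 5). This characterizes the regular neighborhood maps that allow instance-optimality, up to a factor $1+\eta$ in the sample size (Corollary 6). That factor cannot be dropped (Theorem 7).
- We show that the largest regular improvement on the guarantee of [YFT25] is $\Theta(\ln^3d/(1+\varepsilon\ln d))$ (Theorem 8).
- We find the exact asymptotic error on power laws over large alphabets (Theorem 9).

### 1.1 Technical Contributions

**Charging Each Symbol for the Mass Given to Small Symbols.** A lower bound that exchanges a symbol with an absent one pays for group privacy twice, and so loses a factor of two in the detection threshold. Deleting the symbol pays only once. However, it produces data from another distribution, where the estimator may be arbitrarily bad. We avoid this by tracking the symbol's *share* of the mass given to it and the small symbols. After deletion, symmetry controls this share whether or not the estimator is accurate. A decomposition of KL then turns shares into error.

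**Calibrating a Soft Threshold.** The lower bound suggests that mass should grow exponentially with the noisy count up to a threshold. It also suggests placing the threshold where the mass spent on small symbols equals the true mass below it. We find this point privately by a doubling search on geometrically shrinking subsamples.

### 1.2 Other Related Works

The closest work is [YFT25], from which we take the idea of measuring the mass below a threshold on fresh samples. Comparing against an estimator with fewer samples appears in [FMST24], there with a polylogarithmic factor.

Without privacy, Orlitsky and Suresh [OS15] and Han, Niles-Weed, Shen and Wu [HNSW25] compete with the permutation benchmark up to a worst-case additive term. The non-private case of Corollary 6(a) is of the same kind, with an instance-dependent term. Mourtada [Mou25] gives non-private bounds that adapt to sparsity, together with minimax lower bounds.

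The thresholds $\ln d/\varepsilon$ and $\ln(1/\delta)/\varepsilon$ are familiar from packing arguments [HT10] and sparse histograms [KKMN09]. We use the optimal partition selection rule of [DVGM22] and the Tulap noise of [AS18, AV23]. Missing mass in private domain discovery is studied in [DJR26]. Our exponential weights recall the exponential mechanism [MT07], and data-driven thresholds are classical in sparse estimation [ABDJ06].

## 2 Tight Limits for DP Instance-Optimality

Let $\sigma=1/(n\varepsilon)$, and call $u_i=p_i/\sigma$ the *level* of symbol $i$. The *small* symbols are $Z=\{i:u_i\le1\}$, and $z=|Z|$. Write $\ln_+t=\max\{\ln t,0\}$. Constants $c,C>0$ are absolute, and $C_\eta$ depends only on $\eta\in(0,1/2]$. All may change from line to line.

**Neighborhood Choices.** Without restrictions, a neighborhood map can reward an estimator for hard-coding one distribution. To exclude this, let $\phi(u)=\min\{u,\varepsilon+1/u\}$ and
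$$U_n(p)=\sigma\Big(\sum_i\phi(u_i)+\mathbf 1_{z>0}\Big)=\sum_i\min\Big\{p_i,\ \frac1n+\frac1{n^2\varepsilon^2p_i}\Big\}+\frac{\mathbf 1_{z>0}}{n\varepsilon}.$$
This quantity is non-increasing in $n$.

**Definition 2 (Regular Neighborhoods).** A map $N$ is *regular*, with constant $c_0>0$, if $N(\pi p)=\pi N(p)$ and $\mathrm{lower}(p,n,N)\ge c_0U_n(p)$ for every $p$ and every permutation $\pi$.

The lower bounds of [YFT25] show that their neighborhoods are regular. Much smaller ones also qualify. Let $\gamma_i=\min\{p_i/2,\sqrt{p_i/n}+\sigma\}$. Let $p^+=(1-\frac\sigma8)p+\frac\sigma8\mathrm{Unif}(Z)$, or $p^+=p$ if $z=0$. Define
$$N_0(p)=\{q:|q_i-p_i|\le\gamma_i\text{ for all }i\}\cup\{p^+\}.$$

**Lemma 3.** $\mathrm{lower}(p,n,N_0)=\Theta(U_n(p))$.

So the second condition of Definition 2 holds whenever $N(p)\supseteq N_0(p)$.

**Per-Instance Lower Bounds.** If an output event has probability $a$, then after one record is added its probability is at most
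$$g(a)=\min\{e^\varepsilon a+\delta,\ 1-e^{-\varepsilon}(1-a-\delta),\ 1\}.$$
Hence a private rule that never reports an absent symbol misses a symbol of count $k$ with probability at least $\omega(k)=1-g^{\circ k}(0)$ [DVGM22]. The function $\omega$ is non-increasing. Put $h_i=\mathbb E\,\omega(\mathrm{Poi}(np_i))$. Then $h_i=1$ under pure DP, and $h_i=e^{-np_i}$ without privacy. Define
$$\Psi_n(p)=\sigma\inf_{\nu>0}\Big\{z\nu+\sum_iu_ih_i\ln_+\frac{u_ie^{-u_i}}{\nu}\Big\},\qquad \Phi_n(p)=U_n(p)+\Psi_n(p).\tag{1}$$
The infimum may be restricted to $\nu\le1$, since the sum vanishes for $\nu\ge1/e$.

To read (1), think of $\nu$ as the level assigned to an absent symbol. This choice costs $z\nu$. Privacy then limits an unreported symbol of level $u_i$ to an assigned level of about $\nu e^{u_i}$, and the sum is the resulting loss.

Let $N_\pi(p)$ be the set of permutations of $p$. Call $\mathcal A$ *symmetric* if $\mathcal A(\pi x)$ has the law of $\pi\mathcal A(x)$ for all $\pi,x$. Random relabeling makes any estimator symmetric, preserves privacy, and averages its error over $N_\pi(p)$. So $\mathrm{lower}(p,n,N_\pi)$ is the infimum of the error *at $p$ itself* over symmetric estimators.

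**Theorem 4 (Lower Bound at Every Distribution).** For every $p$,
$$\mathrm{lower}(p,(1-\eta)n,N_\pi)\ \ge\ (1-\eta)\Psi_n(p)-C_\eta U_n(p).$$

### 2.1 A Universally Instance-Optimal Estimator

Algorithm 1 uses noise $\xi$ supported on $[-r,r]$, defined in Lemma B.1. When $\delta=0$ we have $r=\infty$.

> **Algorithm 1: Self-Calibrated Soft Thresholding**
>
> **Input:** parameters $n,\eta$ and a dataset drawn from $\mathrm{Poi}((1+\eta)np)$. Let $\rho=1+\eta/2$, $\kappa=1+\eta/4$, and $m_j=2^{j+2}/\eta$ for $j\ge1$. All noise variables are independent.
>
> 1. **Split.** Assign each record at random to one part, giving independent $x\sim\mathrm{Poi}(\rho np)$, $x'\sim\mathrm{Poi}(\eta np/4)$ and $x^{(j)}\sim\mathrm{Poi}(np/m_j)$.
> 2. **Estimate levels.** Let $y_i=\max\{1,\varepsilon(x_i+\xi_i)/\rho\}$. Call $i$ *certified* if $x_i+\xi_i>r$. Let $a_i=0$ if $i$ is certified, and $a_i=y_ie^{-\kappa y_i}$ otherwise.
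> 3. **Count small symbols.** Let $\hat z=1+\#\{i:\varepsilon x_i'+\mathrm{Lap}(1)\le0\}$.
> 4. **Calibrate.** Let $\nu_j=m_j/\hat z$. Set $\hat\nu=\nu_j$ for the first $j$ with $\varepsilon\sum_{i:a_i>\nu_j}x_i^{(j)}+\mathrm{Lap}(1)\le6$.
> 5. **Return** $v/\|v\|_1$, where $v_i=y_i$ if $i$ is certified, and $v_i=\min\{y_i,\hat\nu e^{\kappa y_i}\}$ otherwise.

**Theorem 5 (Matching Upper Bound).** Algorithm 1 is $(\varepsilon,\delta)$-DP. Its error at every $p$ is at most $\Psi_n(p)+C_\eta U_n(p)$.

**Instance-optimality Guarantee.** The two theorems together cover all regular neighborhoods at once.

**Corollary 6.** Let $n'=n/(1-\eta)$. Run Algorithm 1 with parameter $n'$, so that its sample size is at most $(1+4\eta)n$.

(a) Its error at every $p$ is at most $C_\eta\Phi_{n'}(p)$. It is also at most $\frac1{1-\eta}\mathrm{lower}(p,n,N_\pi)+C_\eta U_n(p)$.

(b) Suppose $N$ is regular and some estimator is $K$-instance-optimal for $N$. Then both $\Phi_{n'}(p)$ and the error of Algorithm 1 are at most $(2K+C_\eta/c_0)\,\mathrm{lower}(p,n,N)$, for every $p$.

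Thus, up to the slack in sample size, **a regular map allows instance-optimality exactly when its benchmark is $\Omega(\Phi)$ everywhere.** By (a) and Lemma 3, one such map is $N_0\cup N_\pi$. It consists of part of the multiplicative neighborhood, one extra point, and the permutations. The three kinds of neighborhood that fail separately succeed together.

**Discussions on the Sample Size.** With exactly $n$ samples, no universal estimator exists.

**Theorem 7.** Let $d$ be large, $\delta=0$, $\varepsilon=1/\ln d$ and $n\varepsilon=\sqrt d$. There are two regular maps, with $c_0$ absolute, that each have an $O(1)$-instance-optimal estimator. Yet any estimator that is $K$-instance-optimal for both has $K=\Omega((\ln d)^{1/4})$.

### 2.2 Comparison to Prior Instance-Optimality Results

The private "Sampling Twice" estimator of [YFT25] uses the fixed threshold $4\ln d/\varepsilon$. Their analysis bounds its error by $O(B_n(p))$, where
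$$B_n(p)=U_n(p)+\sigma\ln(1+|S|)+p(S)\ln\Big(1+\frac{\sigma|S|}{p(S)}\Big).$$
Here $S=\{i:u_i\le t\}$, $t=\Theta(\ln d)$ is at least $2$, and $p(S)=\sum_{i\in S}p_i$.

**Theorem 8 (Size of the Improvement).** Let $\delta=0$ and $\Lambda=\ln^3d/(1+\varepsilon\ln d)$.

(a) For all $p$ and $n$, $B_n(p)\le C\Lambda\,U_n(p)\le C\Lambda\,\Phi_n(p)$.

(b) Let $d$ be large and $4\ln\ln d\le s\le\ln d$. Let $p$ be uniform on $k=\lceil de^{-s/2}\rceil$ symbols, and let $n\varepsilon=ks$. With $n$ samples and $\eta=1/2$, Algorithm 1 has error $O((1+\varepsilon s)/s^2)$. Sampling Twice has error $\Omega(s)$ at every sample size up to $n\ln d/s$.

Taking $s=\ln d$ shows that the factor $\Lambda$ in (a) is attained. Taking $s=4\ln\ln d$ gives instances on which our error tends to zero, while that of Sampling Twice diverges even with $\ln d/(4\ln\ln d)$ times as many samples.

## 3 Power-Law Distributions

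When $\Psi_n$ dominates $U_n$ and varies smoothly with $n$, our bounds determine the leading constant. This happens for power laws, the synthetic family in the experiments of [YFT25].

**Theorem 9.** Fix $\beta>1$ and let $p_i\propto i^{-\beta}$ on $[d]$. Put $\ell=\ln(d/(n\varepsilon)^{1/\beta})$. Suppose that $\ell\to\infty$, $\ell=o(n\varepsilon)$, and $\ln(\varepsilon/\delta)/\ell\to\alpha_0\in(0,\infty]$. With $\alpha=\min\{\alpha_0,1\}$,
$$\mathrm{lower}(p,n,N_\pi)\sim\Big(\frac{\alpha^{1-1/\beta}}{\beta-1}-\frac{\alpha^{2-1/\beta}}{2\beta-1}\Big)\frac{\ell^{\,2-1/\beta}}{\zeta(\beta)^{1/\beta}\,(n\varepsilon)^{1-1/\beta}}.$$
Algorithm 1 attains this error with $n$ samples if $\eta\to0$ slowly enough.

## 4 Conclusion

The benchmark $\Phi$ marks the limit of regular instance-optimality for private KL estimation, up to a factor $1+\eta$ in the sample size. We have not optimized $C_\eta$, and the smallest sufficient number of extra samples remains open. So do the regime $\varepsilon\gg1$ and the sharp bounds when neighboring datasets differ by replacing a record.

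## A Tools for Lower Bounds

Write $v(S)=\sum_{i\in S}v_i$. Let $D(a,b)=a\ln(a/b)-a+b$, so that $0\le D(a,b)\le(a-b)^2/b$. For vectors, let $D(u,v)=\sum_iD(u_i,v_i)$. Then
$$D(u,v)=\sigma^{-1}\mathrm{KL}(p,v/\|v\|_1)+D(\sigma^{-1},\|v\|_1).\tag{2}$$

We use two elementary facts. Adding a record moves an estimator's output law by at most $1-e^{-\varepsilon}+\delta\le2\varepsilon$ in total variation. Also, $ue^{-\eta u/8}\le C_\eta\phi(u)$ for all $u\ge0$.

**Lemma A.1 (Decomposition).** Suppose $D(u,v)<\infty$. If $w_i\ge0$ and $\sum_iw_i\le\theta$, then
$$(1+2\theta)D(u,v)+2\theta\,u(Z)\ \ge\ \sum_{i:u_i>0}u_i\ln\Big(1+\frac{w_i\,v(Z)}{v_i}\Big).$$

*Proof.* For $b\ge0$ we have $D(u_i,v_i)+b=D(u_i,v_i+b)+u_i\ln(1+b/v_i)$. Taking $b=w_iv(Z)$ and summing bounds the right side by $D(u,v)+\theta v(Z)$. Next, $D(a,b)-b/2=D(a,b/2)-a\ln2\ge-a$. Summing over $Z$ gives $v(Z)\le2D(u,v)+2u(Z)$. ∎

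**Lemma A.2 (Share of One Symbol).** Let $\mathcal A$ be symmetric, $x\sim\mathrm{Poi}(mp)$ with $m\le n$, and $v=\mathcal A(x)/\sigma$. If $z>0$, then for all $i$, $K>0$ and integers $k\ge0$,
$$\Pr\Big[v_i\le\frac Kz\,v(Z\cup\{i\})\ \Big|\ x_i=k\Big]\ \ge\ \omega(k)-e^{\varepsilon k}\Big(\frac1K+\frac{4u(Z)}z\Big).$$

*Proof.* Let $E_j$ be the event $v_j>Kv(Z\cup\{i\})/z$. At most $z/K$ of the events $E_j$, $j\in Z$, hold at once.

Fix a dataset with $x_i=0$, and fix $j\in Z$. Exchanging $i$ and $j$ preserves $Z\cup\{i\}$ and moves the dataset by $2x_j$ records. Symmetry and privacy therefore give $\Pr[E_i]\le\Pr[E_j]+4\varepsilon x_j$ on this dataset.

Let $q_k=\Pr[E_i\mid x_i=k]$. Averaging over $j$ and over the other counts yields $q_0\le1/K+4u(Z)/z$. The other counts are independent of $x_i$, so privacy gives $q_{k+1}\le g(q_k)$. Since $g$ is non-decreasing and $e^\varepsilon$-Lipschitz, $q_k\le g^{\circ k}(0)+e^{\varepsilon k}q_0$. ∎

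## B Useful Lemmas for Poisson and Tulap Random Variables

The first lemma is known [AS18, AV23]. We include a proof for completeness.

**Lemma B.1.** There are $r\in[1/2,\infty]$ and a symmetric random variable $\xi$ with density $\Theta(\varepsilon e^{-\varepsilon|t|})$ on $[-r,r]$, and zero outside, such that:

- releasing $k+\xi$ is $(\varepsilon,\delta)$-DP for a count $k$;
- $\Pr[k+\xi\le r]=\omega(k)$;
- $\varepsilon r=\ln(\varepsilon/\delta)+O(1)$, with $r=\infty$ if $\delta=0$.

*Proof.* Let $q=(1-\delta)/(1+e^\varepsilon)$, the point where the two non-constant branches of $g$ cross. Then $1-2q=\Theta(\varepsilon)$. Let $f(t)=(1-2q)e^{-\varepsilon|[t]|}$, where $[t]$ is the nearest integer. We have $\int_{1/2}^\infty f=(1-2q)/(e^\varepsilon-1)\ge q$, with equality exactly when $\delta=0$. Truncate $f$ to the interval $[-r,r]$ on which it has mass one. Let $H$ be the resulting distribution function, so $H(-1/2)=q$.

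For almost every $t\in[-r,-1/2]$ we have $f(t+1)=e^\varepsilon f(t)$. So $H(t+1)-e^\varepsilon H(t)$ is constant on this interval, and equals $1-q-e^\varepsilon q=\delta$. Together with its mirror image, this gives $H(t+1)=g(H(t))$ for all $t\ge-r$.

For $\delta>0$ it follows that $\Pr[k+\xi\le r]=1-H(k-r)=\omega(k)$, and that $\delta=H(1-r)=\Theta(\varepsilon e^{-\varepsilon r})$. For $\delta=0$ we have $\omega\equiv1$. Finally, the density is at most $e^\varepsilon$ times either of its unit shifts, except on an end interval of mass $\delta$. This proves privacy. ∎

**Lemma B.2 (Error on One Symbol).** Consider one symbol in Algorithm 1, and drop its index.

(a) If $u>1$, then $\mathbb E\,D(u,y)\le C\phi(u)$.

(b) If $u\le1$, then $\mathbb Ee^{\kappa y}\le C_\eta$ and $\mathbb E[y\mathbf 1_{\text{certified}}]\le Cu$.

(c) For $Q\ge1$ and $0<\nu\le1$,
$$u\Big(\ln\min\{u,1\}+\mathbb E\ln_+\frac{Qa}\nu\Big)\le uh\ln_+\frac{ue^{-u}}\nu+C_{\eta,Q}\,\phi(u).$$

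*Proof.* The variable $\varepsilon x/\rho$ has mean $u$, and its higher cumulants are at most $\varepsilon u$. The variable $\varepsilon\xi$ is centered with density $O(e^{-|t|})$. If $u>1$, truncation at $1$ only moves the estimate toward $u$, so
$$\mathbb E(y-u)^2\le\varepsilon u+C,\qquad \mathbb E(y-u)^6\le Cu^3.\tag{3}$$

(a) If $y\ge u/2$, then $D(u,y)\le2(y-u)^2/u$. Otherwise $D(u,y)\le u^2$, and this case has probability at most $Cu^{-3}$ by (3). The total is $O(\varepsilon+1/u)=O(\phi(u))$.

(b) The first bound holds because $\mathbb Ee^{\varepsilon x}\le C$ and $\kappa/\rho<1$. For the second, assume $\delta>0$, since otherwise no symbol is certified. Given $\varepsilon x=s$, certification has probability at most $Cse^{s-\varepsilon r}$, and $y\le1+s+\varepsilon r$. The product is at most $C(e^{3s}-1)$, whose expectation is $O(u)$.

(c) The symbol is uncertified with probability $\mathbb E\omega(x)\le h$, because $\rho\ge1$.

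If $u\le1$, use $a\le1$ and $\ln u\le h\ln u$. The left side is at most $uh\ln(Qu/\nu)\le uh\ln_+(ue^{-u}/\nu)+u(1+\ln Q)$.

If $u>1$ and the symbol is uncertified, then
$$\ln\frac{a}{ue^{-u}}=\ln\frac yu-\kappa(y-u)-\frac{\eta u}4\le3|y-u|-\frac{\eta u}4.$$
With $X=\ln Q+3|y-u|$, this gives
$$\mathbb E\ln_+\frac{Qa}\nu\le h\ln_+\frac{ue^{-u}}\nu+\mathbb E\Big(X-\frac{\eta u}4\Big)_+.$$
By (3), the last term is at most $\mathbb EX^6/(\eta u/4)^5\le C_{\eta,Q}u^{-2}$. Multiply by $u$. ∎

## C Deferred Proofs for Per-Instance Lower Bounds

### C.1 Proof of Lemma 3

Note that $\gamma_i^2/p_i=\Theta(\sigma\phi(u_i))$, reading $0/0$ as $0$.

For the upper bound, always output $p^+$. The error at $p^+$ is zero. At any other $q\in N_0(p)$ it is at most $\sum_i\gamma_i^2/p_i+\sigma\mathbf 1_{z>0}$.

For the lower bound, sort $p_1\ge\dots\ge p_d$, and take disjoint pairs $(i-1,i)$. In each pair, either do nothing or move mass $\gamma_i/16$ from $i-1$ to $i$. This gives a hypercube inside $N_0(p)$, since $\gamma_i\le\gamma_{i-1}$. Adjacent vertices $q,q'$ induce output laws within total variation $1/2$:

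- If $\gamma_i\le2\sigma$, couple the datasets at expected distance $n\|q-q'\|_1$. Privacy gives the bound $2\|q-q'\|_1/\sigma\le1/2$.
- Otherwise $\gamma_i\le2\sqrt{p_i/n}$. The datasets then have KL divergence at most $1/32$, and Pinsker's inequality applies.

KL dominates squared Hellinger distance. So Assouad's lemma [Yu97] gives the lower bound $c\sum\gamma_i^2/p_i$, summed over the pairs. Using the pairs with even $i$, and then those with odd $i$, yields $\mathrm{lower}(p,n,N_0)\ge c\sigma\sum_{i\ge2}\phi(u_i)$.

If $z=0$, then $\phi(u_1)\le2\phi(u_2)$ and we are done. If $z>0$, a lower bound of $c\sigma$ suffices, since $\phi\le2$. We already have it unless $u(Z\setminus\{1\})<1/64$. In that case $1\notin Z$, because $\sum_iu_i\ge2$. Thus $p(Z)<\sigma/64$, while $p^+(Z)\ge\sigma/8$. So $p$ and $p^+$ have squared Hellinger distance at least $c\sigma$. Their output laws are within $2\|p-p^+\|_1/\sigma\le1/2$, and Le Cam's method finishes the proof. ∎

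### C.2 Proof of Theorem 4

If $z=0$ then $\Psi_n=0$, so assume $z>0$. Let $\mathcal A$ be symmetric with finite error. Let $x\sim\mathrm{Poi}((1-\eta)np)$ and $v=\mathcal A(x)/\sigma$. By (2), the error is $\sigma\,\mathbb ED(u,v)$. Put $\theta=\eta/5$, $\mu_i=u_ih_i$ and $b_i=u_ie^{-u_i}$.

**Step 1: choosing the weights.** Let $\nu$ minimize $G(\nu)=z\nu+\sum_i\mu_i\ln_+(b_i/\nu)$ subject to $z\nu\ge1+u(Z)$. The function $G$ is convex in $\ln\nu$. The optimality condition gives $\lambda_i\in[0,1]$, equal to $1$ if $b_i>\nu$ and to $0$ if $b_i<\nu$, such that
$$0\le z\nu-\sum_i\lambda_i\mu_i\le1+u(Z).$$
Indeed, the middle expression can be made zero unless the constraint is tight. With $I=\{i:\lambda_i>0\}$, we obtain
$$\Psi_n/\sigma\le G(\nu)\le1+u(Z)+\sum_{i\in I}\lambda_i\mu_i\Big(1+\ln\frac{b_i}\nu\Big).\tag{4}$$
Set $w_i=\theta\lambda_i\mu_i/(z\nu)$, so that $\sum_iw_i\le\theta$.

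**Step 2: the cost of one symbol.** Fix $i\in I$, and let
$$s_i=(1-\eta)u_i+\sqrt{u_i/\theta},\qquad T_i=\frac{\theta^2h_i^2\min\{u_i,1\}\,e^{-s_i}}{4\nu}.$$
We claim that
$$\mathbb E\Big[u_i\ln\Big(1+\frac{w_iv(Z)}{v_i}\Big)\Big]\ge(1-3\theta)\lambda_i\mu_i\ln T_i.\tag{5}$$
This is trivial if $T_i\le1$, so assume $T_i>1$. Then $4\nu e^{s_i}\le\theta h_i$. Hence $K=e^{s_i}/(\theta h_i)$ satisfies $K\le1/(4\nu)\le z/4$.

Chebyshev's inequality gives $\Pr[\varepsilon x_i\le s_i]\ge1-\theta$. Also $\mathbb E\omega(x_i)\ge h_i$. Both $\omega(x_i)$ and $\mathbf 1_{\varepsilon x_i\le s_i}$ are non-increasing in $x_i$, so their covariance is non-negative. Average Lemma A.2 over the values $x_i\le s_i/\varepsilon$, and use $u(Z)/z\le\nu$. This gives
$$\Pr\Big[v_i\le\frac Kz\big(v(Z)+v_i\big)\Big]\ge(1-\theta)h_i-\frac{e^{s_i}}K-4\nu e^{s_i}\ge(1-3\theta)h_i.$$
On this event $v(Z)/v_i\ge z/K-1\ge z/(2K)$, so $w_iv(Z)/v_i\ge\lambda_iT_i$. By concavity, $\ln(1+\lambda_iT_i)\ge\lambda_i\ln T_i$. This proves (5).

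**Step 3: comparing (4) and (5).** We have $u_i-s_i-\ln_+u_i\ge\eta u_i/4-C_\eta$. Therefore
$$1+\ln\frac{b_i}\nu-\ln T_i\le C_\eta+2\ln\frac1{h_i}-\frac{\eta u_i}4\le\frac{C_\eta\,e^{-\eta u_i/8}}{h_i},$$
where the last step uses $t\le2e^{t/2}$. After multiplication by $\lambda_i\mu_i$, the right side is at most $C_\eta\phi(u_i)$.

Now combine Lemma A.1 with (4) and (5). Since $1+u(Z)\le U_n/\sigma$,
$$(1+2\theta)\,\sigma\,\mathbb ED(u,v)\ge(1-3\theta)\Psi_n-C_\eta U_n.$$
The theorem follows from $(1-3\theta)/(1+2\theta)\ge1-\eta$. ∎

## D Deferred Proofs for Per-Instance Upper Bounds

Define $M(\nu)=\sum_{i:a_i>\nu}u_i$ and $F(\nu)=\sum_iu_i\ln_+(a_i/\nu)$. Both are non-increasing in $\nu$.

**Lemma D.1 (Calibration).** Condition on steps 2 and 3 of Algorithm 1. For every $\nu\in(0,1]$,
$$\mathbb E\hat\nu\le16\Big(\nu+\frac{1/\eta+M(\nu)}{\hat z}\Big),\qquad \mathbb EF(\hat\nu)\le F(\nu)+C\nu(\hat z-1).$$

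*Proof.* The tests in step 4 are independent. The count $X_j$ in test $j$ is Poisson, with $\mathbb E[\varepsilon X_j]=t_j:=M(\nu_j)/m_j$. If $t_j\le1$, Markov's inequality shows that the test fails with probability at most $(1+\frac12)/6=1/4$. For any $t_j$, it passes with probability at most $e^6\,\mathbb Ee^{-\varepsilon X_j}\le e^{6-t_j/2}$.

Let $B=1/\eta+\nu\hat z+M(\nu)$. Every $j$ with $m_j\ge B$ has $t_j\le1$, and the first such $m_j$ is at most $8B$. So the search stops almost surely, and $\mathbb E[\hat z\hat\nu]\le8B\sum_{k\ge0}2^k4^{-k}=16B$.

For the second bound, only indices with $\nu_j<\nu$ matter. For these, $F(\nu_j)-F(\nu)\le t_jm_j\ln(\nu\hat z/m_j)$. Since $te^{-t/2}\le1$ and the $m_j$ double,
$$\mathbb EF(\hat\nu)-F(\nu)\le e^6\sum_{j:\,m_j<\nu\hat z}m_j\ln\frac{\nu\hat z}{m_j}\le C\nu\hat z.$$
The sum is empty if $\hat z=1$. Otherwise $\hat z\le2(\hat z-1)$. ∎

### D.1 Proof of Theorem 5

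**Privacy.** Fix the assignment of records to parts. An added record enters the input of exactly one release. For any earlier outputs, that release is $(\varepsilon,\delta)$-DP, by Lemma B.1 or the Laplace mechanism. Later steps are post-processing. Averaging over assignments preserves privacy.

**The count $\hat z$.** Step 3 counts symbol $i$ with probability $\frac12\mathbb Ee^{-\varepsilon x_i'}$. This lies between $\frac12e^{-\eta u_i/4}$ and $e^{-\eta u_i/8}$. In particular, $\hat z-1$ stochastically dominates $\mathrm{Bin}(z,1/3)$. Hence
$$\mathbb E\frac1{\hat z}\le\frac3{z+1},\qquad \mathbb E(\hat z-1)\le z+C_\eta\sum_i\phi(u_i).\tag{6}$$

**Decomposing the error.** By (2), the error is at most $\sigma\,\mathbb ED(u,v)$. We have $v_i\le y_i$ and $\ln(y_i/v_i)=\ln_+(a_i/\hat\nu)$. Let $W=\sum_{i\in Z}e^{\kappa y_i}$. Using $y_i\ge1$ for $i\in Z$, we get
$$D(u,v)\le\sum_{i\notin Z}D(u_i,y_i)+\sum_{i\in Z}y_i\mathbf 1_{i\text{ certified}}+\sum_{i\in Z}u_i\ln u_i+F(\hat\nu)+\hat\nu W.$$
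By Lemma B.2(a,b), the first two sums have expectation $O(U_n/\sigma)$, and $\mathbb EW\le C_\eta z$.

Fix $\nu\in(0,1]$. As functions of the independent variables $x_i+\xi_i$, the quantity $W$ is non-decreasing and $M(\nu)$ is non-increasing. Harris's inequality gives $\mathbb E[WM(\nu)]\le\mathbb EW\cdot\mathbb EM(\nu)$. The count $\hat z$ is independent of these variables. So Lemma D.1 and (6) yield
$$\mathbb E[\hat\nu W]\le C_\eta\big(z\nu+\mathbf 1_{z>0}+\mathbb EM(\nu)\big),\qquad \mathbb EF(\hat\nu)\le\mathbb EF(\nu)+Cz\nu+C_\eta U_n/\sigma.$$
Thus, for some $C_*\ge1$ that depends only on $\eta$,
$$\mathbb ED(u,v)\le\frac{C_\eta U_n}\sigma+C_*z\nu+\sum_iu_i\Big(\ln\min\{u_i,1\}+\mathbb E\Big[\ln_+\frac{a_i}\nu+C_*\mathbf 1_{a_i>\nu}\Big]\Big).$$

Apply this with $\nu/C_*$ in place of $\nu$. The square bracket is then at most $\ln_+(Qa_i/\nu)$, where $Q=C_*e^{C_*}$. Lemma B.2(c) gives
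$$\mathbb ED(u,v)\le\frac{C_\eta U_n}\sigma+z\nu+\sum_iu_ih_i\ln_+\frac{u_ie^{-u_i}}\nu.$$
Take the infimum over $\nu\in(0,1]$. ∎

### D.2 Proof of Corollary 6

Theorem 4 at $n'$, together with $U_{n'}\le U_n$, gives
$$\Psi_{n'}(p)\le\frac{\mathrm{lower}(p,n,N_\pi)}{1-\eta}+C_\eta U_n(p).$$
With Theorem 5, this proves (a).

For (b), the first regularity condition makes $\mathrm{lower}(\cdot,n,N)$ constant on $N_\pi(p)$. A $K$-instance-optimal estimator therefore shows that $\mathrm{lower}(p,n,N_\pi)\le K\,\mathrm{lower}(p,n,N)$. The second regularity condition bounds $U_n(p)$. ∎

## E Deferred Proofs for the Examples

### E.1 Proof of Theorem 7

Let $s=\ln d+\frac32\ln\ln d$, $p^0=(1,0,\dots,0)$ and $p^1=(1-s\sigma,s\sigma,0,\dots,0)$. For $b\in\{0,1\}$, let $N^b(p)$ be $N_0(p)$ if $p$ is a permutation of $p^b$, and the whole simplex otherwise.

By Lemma 3, both maps are regular, and the benchmark of $N^b$ at $p^b$ is $\Theta(\sigma)$. Away from the permutations of $p^b$, the benchmark is the minimax error. This is $\Theta(\ln(1+d\sigma))=\Theta(\ln d)$ [YFT25].

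**Each map alone.** Rank the symbols by $Y_i=\varepsilon x_i+\mathrm{Lap}(1)$, largest first. Assign weights by rank and normalize. Use the weights $(1/\sigma,2^{-2},3^{-2},\dots)$ for $b=0$, and $(1/\sigma-s,s,3^{-2},4^{-2},\dots)$ for $b=1$. Both estimators always have loss $O(\ln d)$.

At $p^b$, symbol 1 ranks first except with probability $de^{-\Omega(\sqrt d)}$, which contributes $o(\sigma)$. For $b=0$, this already gives error $O(\sigma)$.

For $b=1$, let $J$ be the number of absent symbols that outrank symbol 2. When symbol 1 ranks first, the weights $v$ satisfy
$$D(u,v)\le C+\mathbf 1_{J\ge1}\,s\ln\big(s(J+2)^2\big)\le C+CJ^{0.9}s\ln s.$$
We have $\mathbb E[J\mid Y_2]\le de^{-Y_2}$. Since $\varepsilon s=O(1)$, we also have $\mathbb Ee^{-0.9Y_2}\le Ce^{-0.9s}$. Jensen's inequality gives $\mathbb EJ^{0.9}\le C(\ln d)^{-1.35}$. By (2), the error is $O(\sigma)$.

**Both maps together.** Suppose an estimator has error at most $K\sigma$ on all permutations of $p^0$ and $p^1$. We may assume that it is symmetric and that $K\le\ln d$. Let $v$ be its output divided by $\sigma$.

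Under $p^0$ we have $\mathbb Ev_2\le K/(d-1)$. Put $q=16K/(sd)$. By Markov's inequality, $\Pr[v_2>s/2\mid x_1,\,x_2=0]\le q$ for all $x_1$ in a set of probability at least $3/4$. This set has probability at least $1/2$ under $p^1$, because the mean of $x_1$ changes by only $s/\varepsilon=o(\sqrt n)$.

Fix such an $x_1$. By group privacy, $\Pr[v_2\le s/2\mid x_1,x_2]\ge1/2$ as long as $e^{\varepsilon x_2}q\le1/2$. After that, the probability falls by a factor of at most $e^\varepsilon$ per record. So it is always at least $c\min\{1,e^{-\varepsilon x_2}/q\}$.

Under $p^1$, the variable $\varepsilon x_2$ has mean $s$ and variance $O(1)$. Also, $v_2\le s/2$ implies $D(s,v_2)\ge s/6$. Therefore
$$K\ge cs\min\Big\{1,\frac{sde^{-s}}K\Big\}\ge c\min\Big\{\ln d,\frac{\sqrt{\ln d}}K\Big\}.$$
Hence $K=\Omega((\ln d)^{1/4})$. ∎

### E.2 Proof of Theorem 8

(a) Assume $S\neq\emptyset$, since otherwise $B_n=U_n$. The ratio $\phi(u)/u$ is non-increasing, so $p(S)\le U_nt^2/(1+\varepsilon t)$. Either $z>0$ or some level lies in $(1,t]$, so $\sigma\le2U_nt/(1+\varepsilon t)$. The last two terms of $B_n$ are each at most $\max\{p(S),\sigma\}\ln(1+d)$. This is $O(\Lambda U_n)$.

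(b) Algorithm 1 runs with parameter $2n/3$, for which the nonzero levels equal $s'=2s/3$. Choosing $\nu=s'e^{-s'}$ in (1) gives $\Psi_{2n/3}\le(d/k)e^{-s'}\le e^{-s/6}$. Since $k\ge s$, we have $U_{2n/3}=O((1+\varepsilon s)/s^2)$. Theorem 5 gives the first claim.

Sampling Twice compares each count from half of the data, plus $\mathrm{Lap}(1/\varepsilon)$ noise, with $4\ln d/\varepsilon$. At the stated sample sizes these counts satisfy $\mathbb Ee^{\varepsilon x_i}\le e^{(e-1)\ln d/2}\le d$. So with probability at least $1-d^{-2}$, every symbol falls below the threshold.

The output is then proportional to truncated noisy counts, all of which lie in $[1/\varepsilon,4\ln d/\varepsilon]$. No symbol receives more than $4\ln d/d$. The loss is at least $\ln(d/(4k\ln d))\ge s/4-\ln8$. ∎

### E.3 Proof of Theorem 9

Define $k$ by $u_i=\ell(k/i)^\beta$. Then $k\sim(n\varepsilon/(\zeta(\beta)\ell))^{1/\beta}\to\infty$, $\ln(d/k)\sim\ell$ and $z\sim d$. Also $U_n/\sigma=O(k\ell^{1/\beta})=o(k\ell^2)$.

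Write $\nu=e^{-s\ell}$ in (1), and divide the expression in braces by $k\ell^2$. For fixed $s>0$, the first term tends to $\infty$ if $s<1$ and to $0$ if $s>1$. With $t_i=i/k$, the second term is
$$\frac1k\sum_it_i^{-\beta}h_i\Big(s-t_i^{-\beta}+\frac{\ln u_i}\ell\Big)_+.$$

By Lemma B.1, $h_i=\Pr[\varepsilon(x_i+\xi)\le\varepsilon r]$ and $\varepsilon r/\ell\to\alpha_0$. Chebyshev's inequality gives $h_i\to\mathbf 1\{t^{-\beta}<\alpha_0\}$ whenever $t_i\to t>0$ and $t^{-\beta}\ne\alpha_0$. Since $\ln u_i\le u_i/2$, each summand is at most $st_i^{-\beta}$ and vanishes if $t_i^{-\beta}>2s$. By dominated convergence, the second term tends to
$$I(s)=\int_0^\infty t^{-\beta}\,\mathbf 1\{t^{-\beta}<\alpha_0\}\,(s-t^{-\beta})_+\,dt.$$

The first term decreases in $s$, the second increases, and $I$ is continuous. Hence $\Psi_n\sim\sigma k\ell^2I(1)$, which is the stated expression. Changing $n$ by a factor $1+O(\eta)$ changes this expression by a factor $1+O(\eta)+o(1)$. Apply Theorems 4 and 5, and let $\eta\to0$ slowly. ∎
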